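\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\sign}{\operatorname{sign}}

\title{Learning to Link with Linear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linkage-based clustering algorithm is specified by a metric on points and a merge function on clusters. Balcan, Dick, and Lang bounded the number of sample instances needed to learn both, when the metric is a convex combination of $L$ base metrics and the merge function is a convex combination of $L'$ rules such as single and complete linkage. We give a short, elementary proof of their theorem. All the numbers that the algorithm compares lie on one list of linear forms in the outer product of the two weight vectors, and one induction counts the orderings of that list. The proof needs no quadratic partitions, dual function classes, or real algebraic geometry. For instances with at most $n$ points, it also lowers the leading term of their bound from $(L'+L)^2(\log(L'+L)+L'\log n)$ to $L(L')^2\log n$.
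\end{abstract}

\section{Introduction}

\paragraph{Overview.}
Linkage-based clustering joins the two nearest clusters again and again, so its output depends on what ``nearest'' means. When many instances come from one application, that meaning can be chosen from data: take a parameterized family of metrics and merge functions, and keep the parameters that do best on past instances. This is justified if, for all parameters at once, the average loss on the sample is close to the expected loss. The main theorem of Balcan, Dick, and Lang \cite[Theorem~1]{BDL} says how many instances suffice. The purpose of this paper is to prove that theorem more simply.

\paragraph{Our Results.}
Let $\alpha$ weight the merge functions and let $\beta$ weight the metrics. The proof in \cite{BDL} first partitions the space of $\beta$ by hyperplanes, and then refines each region by quadrics in $(\alpha,\beta)$. It next bounds the VC-dimension of the class dual to quadratic separators. Finally, it applies the general theorem of \cite{BDDKSV} on piecewise structured dual functions to bound the pseudo-dimension.

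We replace these steps by two lemmas, each proved in one paragraph. The first treats the matrix $W=\alpha\beta^{\top}$ as the parameter. Distances between points and distances between clusters then appear on the same list of linear forms in $W$, and the order of this list determines the output. The second lemma counts the sign patterns of linear forms, using only that a convex set with points on both sides of a hyperplane meets the hyperplane. The count is stated as an exponential with an adjustable base. In this form it follows from a direct induction, and the pseudo-dimension bound follows from a linear inequality. Parameters that produce ties need no separate treatment.

The only result we import is the standard passage from pseudo-dimension to uniform convergence, which is also the last step in \cite{BDL}. Appendix~\ref{app} shows that even this can be replaced by two basic inequalities for Rademacher averages, giving a proof with no VC theory at all.

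\paragraph{Related work.}
The learning model is due to Gupta and Roughgarden \cite{GR}. Balcan, Nagarajan, Vitercik, and White \cite{BNVW} analyzed one-parameter linkage families with a fixed metric, using the fact that a comparison between merges involves few points. We use that idea. We also use the observation of \cite{BDL} that the order of the pairwise distances determines which points these are. Treating monomials as new variables is a standard device, and \cite{BDL} apply it at the end of their proof to bound a VC-dimension. We apply it at the start, and only to the products $\alpha_i\beta_j$.

Balcan, Seiler, and Sharma \cite{BSS} obtain linear boundaries by giving a weight to every pair of a merge function and a base metric. This is a different algorithm family, because single and complete linkage are not linear in the metric. Our change of variables leaves the family unchanged. Balcan, Nguyen, and Sharma \cite{BNS} treat further linkage families using Pfaffian functions.

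The closest counting argument is that of Balcan, Sandholm, and Vitercik \cite{BSV}. For $K$ hyperplanes per instance in $\mathbb{R}^p$, they bound the pseudo-dimension by $O(p\log(pK))$, using the number of cells of an arrangement and a lemma for solving inequalities of the form $x<a\log x+b$. The recurrence behind our count is classical \cite{Buck,Cover}, and its free parameter is borrowed from the usual proof of $\sum_{i\le p}\binom{M}{i}\le(eM/p)^p$.

Another route applies Warren's theorem \cite{Warren} to the quadratic partition of \cite{BDL}, in the manner of Goldberg and Jerrum \cite{GJ} and Bartlett, Indyk, and Wagner \cite{BIW}. It gives pseudo-dimension $O((L'+L)L'\log n)$, which is smaller than our bound by a factor of order $\min(L,L')$. That route rests on a theorem of real algebraic geometry. Our aim is an elementary proof, and we do not claim the best possible bound.

\section{Learning Linkage Algorithms and Metrics}\label{sec:main}

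We work in the setting of \cite{BDL}. An instance is a finite subset $S$ of a domain $\cX$, together with a target clustering $\cY$ of $S$. An algorithm sees $S$ and returns a binary tree $T$ whose leaves are the points of $S$. It then suffers a loss $\ell(T,\cY)\in[0,1]$. The loss in \cite{BDL} is the normalized Hamming distance from $\cY$ to the best pruning of $T$, but any loss with values in $[0,1]$ will do.

A \emph{merge function} $D$ assigns a number $D(A,B;d)$ to two clusters $A,B$ and a metric $d$. Fix metrics $d_1,\dots,d_L$ on $\cX$ and merge functions $D_1,\dots,D_{L'}$. Write $\Delta_k$ for the probability simplex in $\mathbb{R}^k$. For $\alpha\in\Delta_{L'}$ and $\beta\in\Delta_L$, put
\[
d_\beta=\sum_{j=1}^{L}\beta_jd_j,
\qquad
D_\alpha=\sum_{i=1}^{L'}\alpha_iD_i,
\]
and let $\cA_{\alpha,\beta}(S)$ be the tree built by Algorithm~\ref{alg}. We make two conventions that are implicit in \cite{BDL}. Ties are broken by a fixed rule that does not look at $(\alpha,\beta)$, and the losses and suprema below are assumed measurable.

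\begin{algorithm}[h]
\caption{Linkage with weights $\alpha$ and $\beta$}\label{alg}
\begin{enumerate}[nosep,leftmargin=*]
\item Make each point of $S$ a cluster.
\item While there are at least two clusters, merge a pair $A,B$ that minimizes $D_\alpha(A,B;d_\beta)$.
\item Output the tree that records the merges.
\end{enumerate}
\end{algorithm}

\begin{defn}[\cite{BDL}]\label{def:two}
A merge function $D$ is \emph{2-point-based} if the following hold for all clusters $A,B$.
\begin{enumerate}[nosep,label=(\roman*)]
\item For every metric $d$, some $(a,b)\in A\times B$ satisfies $D(A,B;d)=d(a,b)$.
\item If a metric $d'$ orders the pairs in $A\times B$ as $d$ does, ties included, then every such $(a,b)$ also satisfies $D(A,B;d')=d'(a,b)$.
\end{enumerate}
\end{defn}

Single linkage, which selects a closest pair, and complete linkage, which selects a farthest pair, are the main examples.

\begin{thm}\label{thm:main}
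There is an absolute constant $C$ with the following property. Let $d_1,\dots,d_L$ be metrics, let $D_1,\dots,D_{L'}$ be 2-point-based merge functions, and let $\cD$ be a distribution over instances with at most $n$ points, where $n\ge2$. Let $\epsilon>0$ and $\delta\in(0,1)$, and draw
\[
N\ \ge\ \frac{C}{\epsilon^2}\left(L(L')^2\ln n+\ln\frac1\delta\right)
\]
instances $(S_1,\cY_1),\dots,(S_N,\cY_N)$ independently from $\cD$. With probability at least $1-\delta$,
\[
\sup_{(\alpha,\beta)\in\Delta_{L'}\times\Delta_L}
\left|\frac1N\sum_{s=1}^N\ell(\cA_{\alpha,\beta}(S_s),\cY_s)
-\E_{(S,\cY)\sim\cD}\ell(\cA_{\alpha,\beta}(S),\cY)\right|\le\epsilon .
\]
\end{thm}

Theorem~1 of \cite{BDL} has the same conclusion, with $(L'+L)^2(\log(L'+L)+L'\log n)$ in place of $L(L')^2\ln n$. It follows from Theorem~\ref{thm:main} because $LL'\le(L'+L)^2$. (If $n=1$, the loss does not depend on the parameters, and their statement is Hoeffding's inequality.)

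The proof shows that the output is determined by the signs of some linear forms, and then counts the possible signs.

\begin{defn}
The \emph{sign pattern} of linear forms $h_1,\dots,h_M$ at a vector $w$ is
$(\sign h_1(w),\dots,\sign h_M(w))\in\{-1,0,1\}^M$.
A \emph{region} is a nonempty set consisting of all the vectors with a given sign pattern. Regions are intersections of open halfspaces and subspaces, so they are convex.
\end{defn}

\begin{lem}\label{lem:list}
Suppose $D_1,\dots,D_{L'}$ are 2-point-based. For every point set $S$ there are $|S|^{4L'}$ linear forms on $\mathbb{R}^{L'\times L}$ whose sign pattern at $\alpha\beta^\top$ determines $\cA_{\alpha,\beta}(S)$.
\end{lem}

\begin{proof}
For each tuple $t=((a_1,b_1),\dots,(a_{L'},b_{L'}))$ of pairs of points of $S$, define
\[
f_t(W)=\sum_{i,j}W_{ij}\,d_j(a_i,b_i),
\qquad\text{so that}\qquad
f_t(\alpha\beta^\top)=\sum_i\alpha_i\,d_\beta(a_i,b_i).
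\]
Our forms are the $|S|^{4L'}$ differences $f_t-f_u$. Suppose they have the same signs at $W=\alpha\beta^\top$ and $W'=\alpha'(\beta')^\top$, so that the lists $(f_t(W))_t$ and $(f_t(W'))_t$ are ordered alike, ties included. The tuple that repeats one pair $(a,b)$ has values $d_\beta(a,b)$ and $d_{\beta'}(a,b)$, so these two metrics order the pairs of points alike. By Definition~\ref{def:two}, for any clusters $A,B\subseteq S$ and each $i$, one pair $(a_i,b_i)$ therefore realizes $D_i(A,B;\cdot)$ under both metrics. The tuple $t$ of these pairs satisfies
\[
D_\alpha(A,B;d_\beta)=f_t(W)
\qquad\text{and}\qquad
D_{\alpha'}(A,B;d_{\beta'})=f_t(W').
\]
Hence the two runs of Algorithm~\ref{alg} order all pairs of clusters alike, and they make the same merge at every step.
\end{proof}

The next lemma says that each new form multiplies our bound on the number of patterns by a factor that can be made as close to $1$ as we like, at a one-time cost for each dimension.

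\begin{lem}\label{lem:count}
For every $\lambda\ge1$, any $M$ linear forms on a real vector space of dimension $p\ge0$ have at most $\lambda^p(1+2/\lambda)^M$ sign patterns.
\end{lem}

\begin{proof}
We use induction on $M$, for all $p$ at once. For $M=0$ there is one pattern. Now add a form $h$ to $M-1$ others. If $h=0$, the number of patterns does not change, so assume that $\ker h$ has dimension $p-1$. By convexity, $h$ has constant sign on every old region that misses $\ker h$. Each old region that meets $\ker h$ splits into at most three, a gain of at most two. These regions correspond to the sign patterns of the $M-1$ old forms restricted to $\ker h$. Applying the induction hypothesis to the whole space and to $\ker h$, the number of patterns is at most
\[
\lambda^p(1+2/\lambda)^{M-1}+2\lambda^{p-1}(1+2/\lambda)^{M-1}=\lambda^p(1+2/\lambda)^M.\qedhere
\]
\end{proof}

Recall that a class $\cL$ of real-valued functions \emph{shatters} inputs $z_1,\dots,z_m$ if, for some thresholds $r_1,\dots,r_m$, the vector $(\mathbf 1[g(z_s)>r_s])_{s\le m}$ takes all $2^m$ values as $g$ ranges over $\cL$. The \emph{pseudo-dimension} of $\cL$ is the largest such $m$ \cite{Pollard}.

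\begin{fact}[\cite{Talagrand,LLS}]\label{fact}
There is an absolute constant $C_0$ with the following property. Let $\cL$ be a class of $[0,1]$-valued functions with pseudo-dimension at most $P$, where $P\ge1$. Draw $N\ge C_0\epsilon^{-2}(P+\ln(1/\delta))$ inputs independently from any distribution. With probability at least $1-\delta$, the sample average of every $g\in\cL$ is within $\epsilon$ of its expectation.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cL$ be the class of functions $(S,\cY)\mapsto\ell(\cA_{\alpha,\beta}(S),\cY)$ on instances with at most $n$ points. Put $p=LL'$ and $K=n^{4L'}$. By Lemma~\ref{lem:list}, the losses on any $m$ instances are determined by the sign pattern of at most $mK$ linear forms in dimension $p$. So by Lemma~\ref{lem:count}, for every $\lambda\ge1$,
\begin{equation}\label{eq:count}
\#\{\text{loss vectors of $\cL$ on the $m$ instances}\}\ \le\ \lambda^p e^{2mK/\lambda}.
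\end{equation}
If the instances are shattered, the choice $\lambda=4K$ gives $2^m\le(4K)^pe^{m/2}$. Since $\ln2-\frac12>\frac16$ and $4K\le n^{6L'}$, we get
\[
m\le6p\ln(4K)\le36\,L(L')^2\ln n.
\]
This bounds the pseudo-dimension of $\cL$, and Fact~\ref{fact} finishes the proof.
\end{proof}

\paragraph{Extensions.}
The same proof handles average linkage, which is discussed in \cite{BDL} and is not 2-point-based. Suppose $D_1(A,B;d)$ is the average of $d$ over $A\times B$ and the other merge functions are 2-point-based. In Lemma~\ref{lem:list}, let the first entry of $t$ be a pair $(A,B)$ of nonempty subsets of $S$, and replace $d_j(a_1,b_1)$ by $D_1(A,B;d_j)$. Average linkage is linear in the metric and equals $d(a,b)$ on singletons, so the argument goes through with $K=16^nn^{4L'}$. The pseudo-dimension is then $O(LL'(n+L'\log n))$.

\section{Conclusion}

We have reproved the sample complexity theorem of Balcan, Dick, and Lang in full generality, with a smaller bound. In the variables $\alpha_i\beta_j$, the choice of a metric and the choice of a merge function act on the algorithm only through the order of one list of linear forms. Counting those orders requires nothing beyond convexity.

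\appendix

\section{Appendix for Learning Linkage Algorithms and Metrics}\label{app}

The proof in Section~\ref{sec:main} does not depend on this appendix. Here we derive Theorem~\ref{thm:main} from \eqref{eq:count} without Fact~\ref{fact}. The method is Dudley's random sampling and chaining argument \cite{Dudley}, with \eqref{eq:count} in the role usually played by Sauer's lemma.

Let $\sigma$ be uniform on $\{\pm1\}^N$, and write $R(X)=\E_\sigma\max_{x\in X}\langle\sigma,x\rangle$ for a finite set $X\subset\mathbb{R}^N$. Let $V\subset[0,1]^N$ be the finite set of loss vectors of $\cL$ on the sample. We use two textbook inequalities \cite[Chapter~3]{MRT}.
\begin{enumerate}[label=(\alph*)]
\item \emph{Massart's lemma.} If all vectors in $X$ have Euclidean norm at most $\rho$, then $R(X)\le\rho\sqrt{2\ln|X|}$.
\item \emph{The Rademacher bound.} With probability at least $1-\delta$, every function in $\cL$ has sample average within $\frac2N\E[R(V)]+\sqrt{\ln(2/\delta)/(2N)}$ of its expectation.
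\end{enumerate}
Since $p\ln K=4L(L')^2\ln n$, by (b) it suffices to show that $R(V)=O(\sqrt{Np\ln K})$ for every sample.

\paragraph{Separated sets are small.}
For $0<\eta\le1$, call a nonempty set $U\subseteq V$ \emph{$\eta$-separated} if any two of its vectors differ in more than $\eta N$ coordinates. Given such a set, draw $m=\lceil2\ln|U|/\eta\rceil$ coordinates independently and uniformly. Two distinct vectors of $U$ agree on all of them with probability at most $e^{-\eta m}\le|U|^{-2}$. There are fewer than $|U|^2$ pairs, so some choice of $m$ coordinates distinguishes all the vectors of $U$. Applying \eqref{eq:count} to these $m$ instances with $\lambda=8K/\eta$ gives
\[
|U|\le(8K/\eta)^pe^{\eta m/4}\le(8K/\eta)^p\,|U|^{1/2}e^{1/4},
\qquad\text{and so}\qquad
\ln|U|\le3p\ln(8K/\eta).
\]

\paragraph{Chaining.}
For $k\ge0$, let $U_k$ be a maximal $4^{-k}$-separated subset of $V$. Then $U_0$ is a single vector, so $R(U_0)=0$. Also $U_r=V$ for any $r$ with $4^r>N$. By maximality, each $u\in U_{k+1}$ differs from some $\pi_k(u)\in U_k$ in at most $4^{-k}N$ coordinates. The set $X_k=\{u-\pi_k(u):u\in U_{k+1}\}$ therefore has at most $|U_{k+1}|$ vectors, each of norm at most $2^{-k}\sqrt N$. Since $U_{k+1}\subseteq U_k+X_k$, we have $R(U_{k+1})\le R(U_k)+R(X_k)$. Summing over $k$, and using (a) and $K\ge16$,
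\[
R(V)\le\sum_{k=0}^{r-1}R(X_k)
\le\sum_{k\ge0}2^{-k}\sqrt{6Np\ln\bigl(8K\cdot4^{k+1}\bigr)}
=O\bigl(\sqrt{Np\ln K}\bigr).
\]
This proves Theorem~\ref{thm:main} a second time. \qed

\end{document}
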